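# Cutting Planes without Locality Measures: Star-Convexity Is the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Karmitsa, Tanaka Filho and Herskovits proposed a cutting plane method that uses no locality measure, and stated that its accumulation points are stationary for locally Lipschitz functions. We show that this statement fails beyond star-convexity. Let $f$ be coercive and locally Lipschitz, with a unique minimizer that is an isolated stationary point. If $f$ is not star-convex, then for suitable admissible matrices, weights and subgradients the method stays forever at a nonstationary point. If $f$ is star-convex, then every run with infinitely many serious steps, bounded bundles and eventually nonnegative multipliers converges to the minimizer. The failing runs have these properties too, so the characterization is exact for such runs. The failure is also robust, under a parameter inequality that the published values satisfy. After adding a linear term, rescaling and changing variables linearly, *every* nonconvex $C^2$ function of superlinear growth drives the method to a nonstationary point from an open set of starting points, with the identity matrix and suitable constant weights.

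**Keywords:** Cutting planes, bundle methods, feasible direction interior point methods, star-convexity, counterexamples.

## 1 Introduction

We study the problem
$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{P}$$
where $f$ is locally Lipschitz continuous. We ask which nonconvex functions can be minimized with cutting planes that are used regardless of where they were generated.

Cutting plane methods [4, 9] rely on the fact that the linearizations of a convex function lie below it. Nonconvex bundle methods usually penalize distant linearizations through locality measures [10] or shift them downwards [13]. Karmitsa, Tanaka Filho and Herskovits [8] proposed a simpler device. Their method extends the convex method of [7] and computes directions with the feasible direction interior point algorithm FDIPA [6]. It keeps a point $(x,z)$ with $z>f(x)$, and accepts a cutting plane unchanged if the point $(x,(f(x)+z)/2)$ remains feasible. Theorem 4.16 of [8] states that all accumulation points are stationary. We use the numbering of the preprint version of [8].

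It is well known, and noted in [8], that a cutting plane of a nonconvex function can remove the minimizer. Fatkhullin, He, Lan and Wolf [5] use an example of this kind to motivate shifted cuts in a level method. It is also known that the star-convex functions of Nesterov and Polyak [12] can be minimized by cutting plane techniques; see Lee and Valiant [11]. Wächter and Biegler [14] gave a single problem that defeats a class of interior point methods. Our results go in the other direction: one method is defeated by every function, subject to mild assumptions, outside a known class. We are not aware of an earlier result showing that star-convexity is necessary in this sense.

We prove the following.

1. Suppose that $f$ is coercive and has a unique minimizer, which is an isolated stationary point. Then the conclusion of [8, Theorem 4.16] holds for all *regular* runs if and only if $f$ is star-convex (Theorem 3.5). Regular runs have infinitely many serious steps, bounded bundles and eventually nonnegative multipliers. Star-convexity is also equivalent to the soundness of the optimality test given by the cutting plane model. That equivalence does not depend on the algorithm.

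2. Suppose that $f\in C^2$ is not star-convex at some nondegenerate local minimizer, and that the deflection parameters satisfy $\varrho\le2(1-\nu)$. Then, on a suitable function $cf(P\,\cdot)$, the method with the identity matrix and suitable constant weights converges to a nonstationary point from an open set. This persists under $C^2$-small perturbations (Theorem 4.5). If a linear term may be added, the result covers every nonconvex $C^2$ function of superlinear growth (Corollary 4.6).

The paper is organized as follows. Section 2 recalls the method. Section 3 identifies the obstruction and proves the characterization. Section 4 shows that the obstruction can be attracting. Section 5 gives explicit examples, including the Rosenbrock function, and Section 6 concludes.

## 2 Background

### 2.1 Preliminaries

We write $\partial f$ for the Clarke subdifferential [3] and call $x$ *stationary* if $0\in\partial f(x)$. A *cut* is an affine function
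$$\ell_{y,s}(x)=f(y)+s^T(x-y),\qquad s\in\partial f(y).$$
For $f\in C^1$ we write $\ell_y$. The function $f$ is *coercive* if its sublevel sets are bounded. A local minimizer of a $C^2$ function is *nondegenerate* if the Hessian there is positive definite.

**Definition 2.1.** The function $f$ is *star-convex at* $x^*$ if
$$f((1-t)x^*+ty)\le(1-t)f(x^*)+tf(y)\qquad\text{for all } y\in\mathbb R^n,\ t\in[0,1].$$

The following first-order description is standard.

**Lemma 2.2.** *A locally Lipschitz function $f$ is star-convex at $x^*$ if and only if $\ell(x^*)\le f(x^*)$ for every cut $\ell$.*

*Proof.* Star-convexity gives $f(y)+\nabla f(y)^T(x^*-y)\le f(x^*)$ wherever $f$ is differentiable. Taking limits and convex combinations extends this to all subgradients [3, Theorem 2.5.1].

Conversely, let $\varphi(t)=f(x^*+t(y-x^*))-f(x^*)$. By the chain rule [3, Theorem 2.3.10], for almost every $t$ there is a cut $\ell$ with $\varphi(t)-t\varphi'(t)=\ell(x^*)-f(x^*)\le0$. Hence $\varphi(t)/t$ is nondecreasing on $(0,1]$. □

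### 2.2 The Cutting Plane Method

Let $(x,z)$ be the current point, $\delta=z-f(x)>0$ its *gap*, and $e=(0,\dots,0,1)\in\mathbb R^{n+1}$. For a bundle of cuts $\ell_1,\dots,\ell_l$ with slopes $s_i$ and weights $\lambda_i>0$, put
$$a_i=(s_i,-1),\quad \sigma_i=z-\ell_i(x),\quad A=[a_1,\dots,a_l],\quad D=\operatorname{diag}(\sigma_i/\lambda_i).$$
In this notation Algorithm 3.1 of [8] reads as follows. Its multipliers $\lambda_\alpha,\lambda_\beta$ are called $u,u'$ here.

**Algorithm 2.1.** The scalar parameters are $\varepsilon,\varrho,t_{max}>0$ and $\mu,\nu\in(0,1)$.

*Step 1.* Choose a symmetric positive definite matrix $S$. Let the bundle consist of one cut generated at $x$.

*Step 2.* Solve
$$Sd_\alpha+Au=-e,\quad A^Td_\alpha=Du,\qquad Sd_\beta+Au'=0,\quad A^Td_\beta=Du'-\mathbf 1. \tag{1}$$
Put $m=-e^Td_\alpha$ and $d=d_\alpha+\rho d_\beta$. Here $\rho=\min\{\varrho\|d_\alpha\|^2,(1-\nu)m/e^Td_\beta\}$ if $e^Td_\beta>0$, and $\rho=\varrho\|d_\alpha\|^2$ otherwise.

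*Step 3.* Let $t\le t_{max}$ be the largest number with $ta_i^Td\le\sigma_i$ for all $i$. Stop if $\|d\|\le\varepsilon$ and $t<t_{max}$. Form the trial point $(y,w)=(x,z)+\mu td$. If $w\le f(y)$, go to step 6. Otherwise go to step 4 if $f(y)\le f(x)$, and to step 5 if $f(y)>f(x)$.

*Step 4 (serious step).* Replace $(x,z)$ by $(y,w)$ and go to step 1.

*Step 5 (serious step).* Replace $z$ by $z-\mu\delta$ and go to step 1.

*Step 6 (null step).* Take $s\in\partial f(y)$ and let $\alpha=f(x)-\ell_{y,s}(x)$. Backtrack $y$ towards $x$ as long as $\alpha<-\delta/2$. Add the resulting cut, whose slack is $\delta+\alpha$, and go to step 2.

The successive points entering step 1 are $(x^k,z^k)$. We write $d_x$ for the first $n$ components of $d$ and put $h=\mu t_{max}$.

A run is *admissible* if it satisfies Assumptions 4.1 and 4.2 of [8]. That is, there are positive constants such that throughout the run
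$$\omega_1I\preceq S\preceq\omega_2I,\qquad \lambda_i\le\lambda^S,\qquad \lambda_i\ge\lambda^I\ \text{ whenever }\sigma_i\le g_{max}. \tag{2}$$
We read the last condition as a bound for nearly active cuts.

The other two assumptions of [8] ask for a compact sublevel set and for independent gradients of the active cuts. Our failing runs satisfy them whenever $f$ is coercive, because their bundles hold at most two cuts, with different slopes.

**Definition 2.3.** An admissible run is *regular* if it has infinitely many serious steps, its bundles have bounded size, and $u\ge0$ at all but finitely many serious steps.

The proof of [8, Theorem 4.16] works with runs of this kind.

With $\bar u=u+\rho u'$, system (1) gives
$$Sd+A\bar u=-e,\qquad A^Td=D\bar u-\rho\mathbf 1. \tag{3}$$

**Lemma 2.4.** *Assume (2), and let $H=S+AD^{-1}A^T$.*

(a) *We have $m=e^TH^{-1}e\ge\omega_1\|d_\alpha\|^2$ and $e^Td\le-\nu m$. The quantities $d_\alpha,d_\beta,\rho,d$ are bounded in terms of $\omega_1,\omega_2,\varrho$.*

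(b) *For each $i$, $a_i^Td\le(u_i+\rho\omega_2)\sigma_i/\lambda_i$.*

(c) *If $S^{-1}e=\gamma e$, then $u=\gamma(A^TS^{-1}A+D)^{-1}\mathbf 1$, $u'=u/\gamma$ and $d_\beta=e+d_\alpha/\gamma$.*

*Proof.* Since $A^Te=-\mathbf 1$, elimination in (1) gives $Hd_\alpha=-e$ and $Hb=-Se$, where $b=d_\beta-e$. Hence $\omega_1\|d_\alpha\|^2\le d_\alpha^THd_\alpha=m\le\|d_\alpha\|$. Since $H\succeq S$, also $b^THb=e^TSH^{-1}Se\le\omega_2$. Together with the rule for $\rho$, this proves (a).

Next, $a_i^Td_\beta=a_i^Tb-1\le(a_i^Tb)^2\le\omega_2\sigma_i/\lambda_i$, which gives (b). Part (c) follows by substitution in (1). □

## 3 Traps

We call $x$ *model-stationary* if there are finitely many cuts with $\ell_i(x)=f(x)$ and $0\in\operatorname{conv}\{s_i\}$. Then $(x,f(x))$ solves the linear program of minimizing $z$ over these cuts. All of them pass the test of step 6, however small the gap is. Two such cuts will be enough to block the method.

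**Definition 3.1.** A nonstationary point $\bar x$ is a *trap* if there are $y\in\mathbb R^n$, $s\in\partial f(y)$ and $\kappa>0$ such that
$$-\kappa s\in\partial f(\bar x),\qquad \ell_{y,s}(\bar x)=f(\bar x)<f(y), \tag{4}$$
and $f(\bar x-\tau(y-\bar x))>f(\bar x)$ for all small $\tau>0$.

For a trap we always write
$$v=y-\bar x,\qquad q=s^Tv=f(y)-f(\bar x)>0,\qquad u^0=\frac{(1,\kappa)}{1+\kappa},$$
and $\Pi$ denotes the orthogonal projector onto $s^\perp$. The two cuts with slopes $-\kappa s$ and $s$ satisfy $Au^0=-e$. For $f\in C^1$, condition (4) alone implies that $\bar x$ is a trap.

**Assumption 3.1.** The function $f$ is locally Lipschitz and coercive. It has a unique global minimizer $x^*$, and $x^*$ is an isolated stationary point.

For semialgebraic $f$ the last requirement follows from the others, since $f$ then has finitely many stationary values [1]. We put $f^*=f(x^*)$.

**Lemma 3.2.** *Under Assumption 3.1, if $f$ is not star-convex at $x^*$, then $f$ has a trap.*

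*Proof.* By Assumption 3.1 there is $\Delta_0>0$ such that $x^*$ is the only stationary point with $f<f^*+\Delta_0$.

The set $\{\ell_{y,s}(x^*)-f^*: s\in\partial f(y)\}$ is a compact interval that depends upper semicontinuously on $y$. As $\mathbb R^n$ is connected, the union of these intervals is an interval. It contains $0$, and by Lemma 2.2 it contains a positive number. So some cut $\ell=\ell_{y,s}$ satisfies
$$f^*<\ell(x^*)<f^*+\Delta_0.$$
Here $s\ne0$, since otherwise $y$ would be stationary with value $\ell(x^*)$.

The function $F=\max\{f,\ell\}$ is coercive and $\min F<f^*+\Delta_0$. Let $x'$ be any global minimizer of $F$. We cannot have $f(x')<\ell(x')$, because $s\neq0$. If $f(x')>\ell(x')$, then $x'$ is a local minimizer of $f$. This forces $x'=x^*$, contrary to $\ell(x^*)>f^*$.

Thus $f(x')=\ell(x')$. In particular $x'\ne x^*$, so $x'$ is nonstationary. The maximum rule [3, Proposition 2.3.12] gives $0\in\operatorname{conv}(\partial f(x')\cup\{s\})$. Hence $-\kappa s\in\partial f(x')$ for some $\kappa>0$.

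It follows that $y$ does not minimize $F$. Otherwise the convex set $\partial f(y)$ would contain both $s$ and $-\kappa s$, and $y$ would be stationary. Fix a minimizer $\bar x$ of $F$. Then $f(\bar x)<F(y)=f(y)$, and (4) holds.

Finally, let $x'=\bar x-\tau v$ with $\tau>0$, so that $\ell(x')<f(\bar x)$. If $f(x')\le f(\bar x)$, then $x'$ minimizes $F$ and $f(x')>\ell(x')$. We have excluded this. □

**Proposition 3.3.** *Let $\bar x$ be a trap of a locally Lipschitz function, and let the scalar parameters be arbitrary. For every sufficiently small initial gap there is a regular run with $x^k=\bar x$ for all $k$. It uses constant weights $\lambda_1,\lambda_2$ and takes one null step per iteration, without backtracking.*

*Proof.* We use the subgradients $-\kappa s$ at $\bar x$ and $s$ at $y$, and matrices
$$S^{-1}=\gamma W,\qquad W=\operatorname{diag}(vv^T+\Pi,\,1).$$
The matrix $W$ is positive definite because $s^Tv\ne0$. By (1), all directions computed from these cuts lie in the plane $E=\operatorname{span}\{(v,0),e\}$.

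For the two-cut bundle, $A^T$ is injective on $E$. So there is $C_0$ with $\|p\|\le C_0\|A^Tp\|_\infty$ for $p\in E$. Let $L$ be a Lipschitz constant of $z-f(x)$, $z-\ell_1(x)$ and $z-\ell_2(x)$ near $(\bar x,f(\bar x))$. Fix
$$\lambda_1>2C_0Lt_{max},\qquad \lambda_2=(1+\kappa)\lambda_1.$$

*First trial point.* With one cut, Lemma 2.4(c) gives
$$u=\frac{\gamma}{\gamma(1+\kappa^2q^2)+\delta/\lambda_1},\qquad d_\alpha=\gamma(u\kappa qv,\,u-1),\qquad d_\beta=(u\kappa qv,\,u).$$
Hence $hd_x=T(\gamma,\delta)v$, where $T=h(\gamma+\rho)u\kappa q$ is continuous up to $\delta=0$.

At $\delta=0$, the number $u\in(0,1)$ does not depend on $\gamma$, and $\rho=\min\{c_1\gamma^2,c_2\gamma\}$ with $c_1,c_2>0$. So there are $0<\gamma_-<\gamma_+$ with $T(\gamma_-,0)<1<T(\gamma_+,0)$. For each small $\delta$ we choose $\gamma\in[\gamma_-,\gamma_+]$ with $T(\gamma,\delta)=1$. These choices satisfy (2).

By (3), $a_1^Td=\delta\bar u/\lambda_1-\rho<0$ for small $\delta$. Thus $t=t_{max}$, and the trial point is $(y,w)$ with $w<f(\bar x)+\delta<f(y)$. This is a null step with $\alpha=0$, and both slacks now equal $\delta$.

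*Second trial point.* Since $Au^0=-e$, we have $A^TWAu^0=\mathbf 1$. By Lemma 2.4(c), $u\to u^0$ as $\delta\to0$. For small $\delta$ we therefore have $0<u_i<1$, and (1) gives $\|d_\alpha\|\le C_0\delta/\lambda_1$. It follows that $\rho=O(\delta^2)$, $\bar u\to u^0$ and $\|d\|\le2C_0\delta/\lambda_1$.

By the choice of $\lambda_1$, the segment from $(\bar x,z)$ to $(\bar x,z)+t_{max}d$ lies strictly above $f$, $\ell_1$ and $\ell_2$. So $t=t_{max}$ and the step is serious. By (3),
$$(1+\kappa)s^Td_x=(a_2-a_1)^Td=\delta\Big(\frac{\bar u_2}{\lambda_2}-\frac{\bar u_1}{\lambda_1}\Big)<0$$
for small $\delta$. Thus $d_x$ is a small negative multiple of $v$, and the value of $f$ at the trial point exceeds $f(\bar x)$.

Step 5 now keeps $\bar x$ and replaces $\delta$ by $(1-\mu)\delta$, so the argument repeats. The method never stops, because $t=t_{max}$ throughout. □

**Proposition 3.4.** *Under Assumption 3.1, if $f$ is star-convex at $x^*$, then every regular run converges to $(x^*,f^*)$.*

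*Proof.* Both $f(x^k)$ and $z^k$ are nonincreasing, so the iterates are bounded. By Lemma 2.4(a), the trial points are bounded, and hence so are all the $a_i$.

Consider a serious step with $u\ge0$. The last row of the first equation in (1) gives $\sum_iu_i=1+e^TSd_\alpha$, so $u$ is bounded. Then $a_i^Td\le C\sigma_i$ with $C$ independent of $i$ and $k$. This follows from Lemma 2.4(b) if $\sigma_i\le g_{max}$, and from the boundedness of $a_i^Td$ otherwise. Hence $t\ge\tau:=\min\{t_{max},1/C\}$, and $z^k-w\ge\mu\tau\nu m$.

In step 4, $z$ decreases by $z^k-w$. In step 5 we have $w>f(y)>f(x^k)$, so $z$ decreases by at least $\mu(z^k-w)$. As $z^k>f^*$, it follows that $m\to0$ and $d_\alpha\to0$ along the serious steps.

Let $p=(x^*,f^*)-(x^k,z^k)$. By Lemma 2.2, $a_i^Tp\le\sigma_i$ for all $i$. Multiplying by $u_i\ge0$, summing, and using (1), we obtain
$$z^k-f^*\le d_\alpha^TSp+\sum_i\sigma_iu_i=d_\alpha^TSp+\sum_i\lambda_ia_i^Td_\alpha .$$
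The number of terms is bounded, so the right side tends to zero. Thus $z^k\to f^*$, and therefore $x^k\to x^*$. □

**Theorem 3.5.** *Let Assumption 3.1 hold and fix any scalar parameters. The following are equivalent.*

(i) *$f$ is star-convex at $x^*$.*

(ii) *Every model-stationary point is stationary.*

(iii) *$f$ has no trap.*

(iv) *For every regular run, all accumulation points of $\{x^k\}$ are stationary.*

*Proof.* Assume (i) and let $x$ be model-stationary. Some convex combination of cuts is then the constant function $f(x)$. Evaluating it at $x^*$ and using Lemma 2.2 gives $f(x)\le f^*$. So (i) implies (ii).

A trap is model-stationary, so (ii) implies (iii). By Lemma 3.2, (iii) implies (i). Proposition 3.4 shows that (i) implies (iv), and Proposition 3.3 shows that (iv) implies (iii). □

**Remark 3.1.** The step of [8] that fails at a trap is Lemma 4.14, according to which the slope of an active cut is a subgradient at the limit point. The cut $\ell_{y,s}$ is active at $\bar x$, but $s\in\partial f(\bar x)$ would imply $0\in\partial f(\bar x)$.

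**Remark 3.2.** The conclusions of [8] suggest replacing step 5 by a quadratic stabilizing term. This does not remove traps. Take the term $\frac12(x-\bar x)^TB^{-1}(x-\bar x)$ with $B=(vv^T+\Pi)/(\kappa q)$. The first proximal step from $\bar x$ goes to $\bar x+\kappa Bs=y$. The second is zero, because $\bar x$ minimizes $\max\{\ell_1,\ell_2\}$. Replacing linearization errors by their absolute values changes nothing, since both errors vanish.

## 4 Attracting Traps

Proposition 3.3 starts exactly at a trap and adapts the matrices to it. We now remove both features for smooth functions, at the price of a linear change of variables. In this section $f\in C^2$, the weights $\lambda_1,\lambda_2$ of the first two cuts are constant, and
$$S=I,\qquad \varrho\le2(1-\nu). \tag{5}$$
The experiments in [8] use $S=I$, $\varrho=1$ and $\nu=0.1$, which satisfy (5).

**Definition 4.1.** A nonstationary point $\bar x$ is a *spurious attractor* for given weights if there is a nonempty open set of starting points $(x^1,z^1)$ from which the run is regular and converges linearly to $(\bar x,f(\bar x))$.

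As the gap tends to zero, the first trial point will be described by the map
$$Y(x)=x-h\psi(\|\nabla f(x)\|^2)\nabla f(x),\qquad \psi(Q)=\frac{1+(1+\varrho)Q}{(1+Q)^2}.$$
We consider traps and weights such that
$$Y(\bar x)=y,\qquad \|\nabla f(\bar x)\|>1,\qquad \lambda_1,\lambda_2\ge t_{max}. \tag{6}$$
Write $G_x=\nabla^2f(\bar x)$ and $G_y=\nabla^2f(y)$, and let $Y'$ be the Jacobian of $Y$ at $\bar x$. Define
$$M=\frac{G_x+\kappa G_yY'}{1+\kappa},\qquad g^T=-(1+\kappa)s^T+v^TG_yY', \tag{7}$$
$$J=I-h\Pi M+\frac{h\kappa}{(1+\kappa)^2\|s\|^2\lambda_2}\,sg^T,\qquad \theta_1=1-\frac{h}{(1+\kappa)\lambda_1}. \tag{8}$$

The first lemma linearizes one iteration.

**Lemma 4.2.** *Assume (5) and (6), and let $\zeta=(x-\bar x,\delta)$ be small, with $\delta>0$. The first trial point gives a null step with $t=t_{max}$. Its linearization error $\alpha(\zeta)$ extends to a $C^1$ function near $0$, with $\alpha(0)=0$ and $\nabla_x\alpha(0)=g$.*

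*If $\alpha(\zeta)>0$, then the second direction has $u>0$ and $t=t_{max}$. The second trial point $x^+$ and its gap $\delta^+$ satisfy*
$$x^+-\bar x=J(x-\bar x)+\delta j+o(\|\zeta\|),\qquad \delta^+=\theta_1\delta+O(\|\zeta\|^2) \tag{9}$$
*for a fixed vector $j$.*

*Proof.* Put $Q=\|\nabla f(x)\|^2$. With one cut,
$$u=(1+Q+\delta/\lambda_1)^{-1},\qquad d_\alpha=(-u\nabla f(x),u-1),\qquad d_\beta=(-u\nabla f(x),u).$$
At $\delta=0$ the two candidates for $\rho$ are $\varrho Q/(1+Q)$ and $(1-\nu)Q$. Since $Q>1$, the first is strictly smaller by (5).

So near $\zeta=0$ the number $\rho$ is a positive $C^1$ function of $\zeta$, and $a_1^Td<0$ by (3). Hence $t=t_{max}$. The trial point $x-h(1+\rho)u\nabla f(x)$ is $C^1$ in $\zeta$ and equals $Y(x)$ at $\delta=0$. The step is null because $f(y)>f(\bar x)$. Differentiating
$$f(x)-f(Y(x))-\nabla f(Y(x))^T(x-Y(x))$$
at $\bar x$ gives $g$.

If $\alpha>0$, there is no backtracking, and the slacks are $\delta$ and $\delta+\alpha$. The formulas $u=(A^TA+D)^{-1}\mathbf 1$ and $d_\alpha=-e-Au$ define $C^1$ functions on a full neighborhood of $\zeta=0$, with values $u^0$ and $0$ at $\zeta=0$. Therefore
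$$\rho=O(\|\zeta\|^2),\qquad d=d_\alpha+O(\|\zeta\|^2),\qquad \bar u=u^0+O(\|\zeta\|).$$
In particular $u>0$ and $\bar u_i<1$. By (3), $a_i^Td\le\sigma_i/\lambda_i$, so $t=t_{max}$.

At $\delta=0$, system (1) gives
$$d_{\alpha,x}=-u_1\nabla f(x)-u_2\nabla f(Y(x)),\qquad \big(\nabla f(Y(x))-\nabla f(x)\big)^Td_{\alpha,x}=\alpha u_2/\lambda_2 .$$
Let $N$ be the Jacobian of $d_{\alpha,x}$ with respect to $x$ at $\zeta=0$. Both gradients are parallel to $s$ there, so the first identity yields $\Pi N=-\Pi M$. The second yields $(1+\kappa)s^TN=u_2^0g^T/\lambda_2$. Hence $I+hN=J$, which proves the first part of (9). Finally,
$$\delta^+=\delta-ha_1^Td+O(\|d\|^2)=\delta-h\delta\bar u_1/\lambda_1+O(\|\zeta\|^2),$$
which proves the second part. □

To iterate (9) we must keep both $\alpha$ and $\delta$ positive. We arrange for the gap to decay faster than $\|\zeta\|$ but more slowly than $\|\zeta\|^2$.

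**Lemma 4.3.** *Assume (5) and (6). Suppose that $J$ has a simple eigenvalue $\theta\in(0,1)$ that exceeds the moduli of its other eigenvalues, with an eigenvector $r_0$, and that*
$$g^Tr_0>0,\qquad \nabla f(\bar x)^Tr_0>0,\qquad \theta^{3/2}<\theta_1<\theta. \tag{10}$$
*Then $\bar x$ is a spurious attractor. Every function sufficiently $C^2$-close to $f$ near $\bar x$ and $y$ also has a spurious attractor for the same weights.*

*Proof.* The linear map $\mathcal J(\xi,\delta)=(J\xi+\delta j,\theta_1\delta)$ has the simple dominant eigenvalue $\theta$, with eigenvector $\zeta_0=(r_0,0)$. Let $V$ be the complementary invariant subspace. Choose a norm $|\cdot|$ on $V$ in which $\mathcal J$ has norm $\theta'<\theta$.

Write $\zeta=p\zeta_0+\zeta'$ with $p\in\mathbb R$ and $\zeta'\in V$, and define the open set
$$U=\{\zeta:\ 0<p<p_0,\ \ |\zeta'|<\tau p,\ \ \delta>p^{3/2}\}.$$
It is nonempty. Indeed, the functional $\delta$ vanishes on $\zeta_0$ and hence not on $V$, so $\delta$ can be made a fixed positive multiple of $p$.

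Choose first $\tau$ and then $p_0$ small. On $U$ we have $\alpha=p\,g^Tr_0+O(\tau p)+o(p)>0$, so (9) applies. It gives
$$p^+=\theta p+o(p),\qquad |\zeta'^+|\le\theta'\tau p+o(p)<\tau p^+,$$
$$\delta^+\ge\theta_1p^{3/2}-O(p^2)>(p^+)^{3/2},$$
$$f(x^+)-f(x)=(\theta-1)p\,\nabla f(\bar x)^Tr_0+O(\tau p)+o(p)<0.$$
Thus the second trial point is accepted in step 4 and lies in $U$. By induction the run is regular, and $p$ tends to zero geometrically.

For the last assertion, the map $x\mapsto d_{\alpha,x}$ at $\delta=0$ vanishes at $\bar x$, and its Jacobian $(J-I)/h$ is invertible. A $C^2$-small change of $f$ is a $C^1$-small change of this map. So the perturbed map has a zero $\bar x'$ near $\bar x$.

At $\bar x'$ we have $a_1^Td_\alpha=0$ because $\delta=0$, and hence $d_\alpha=0$. Then (1) gives $Au=-e$ and $\alpha u_2=0$. As $u$ is close to $u^0>0$, the point $\bar x'$ is a trap of the perturbed function satisfying (6). The spectral condition and (10) persist by continuity. □

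Next we locate traps for which the curvature at $y$ in the direction $v$ is negative and large compared with $\kappa$.

**Lemma 4.4.** *Let $0$ be a nondegenerate local minimizer of $f\in C^2$ at which $f$ is not star-convex. Then there is a sequence of traps along which*
$$\bar x\to0,\quad \kappa\to0,\quad y\to y_\infty,\quad q\to q_\infty>0,\quad \frac{v^TG_yv}{\kappa}\to-\infty .$$

*Proof.* We may assume $f(0)=0$. By Lemma 2.2 there is $y_0$ with $\ell_{y_0}(0)>0$. Put
$$\varphi(t)=f(ty_0),\qquad \Delta(t)=\varphi(t)-t\varphi'(t)=\ell_{ty_0}(0).$$
By nondegeneracy, $\varphi>0$ and $\Delta<0$ for small $t>0$. Let $t_0=\inf\{t>0:\Delta(t)>0\}$. The quotient $\varphi(t)/t$ is nondecreasing on $(0,t_0]$, so $\varphi(t_0)>0$.

Choose a component of $\{t>0:\Delta(t)>0\}$ whose left endpoint $t_1$ is so close to $t_0$ that $\varphi(t_1)>0$. Then $\log\Delta(t)\to-\infty$ as $t\downarrow t_1$. Hence there is a sequence $t\downarrow t_1$ along which $\Delta'(t)/\Delta(t)\to+\infty$.

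Along this sequence put $y=ty_0$, $s=\nabla f(y)$ and $\Delta=\Delta(t)$. Then
$$s^Ty\to\varphi(t_1)>0,\qquad \frac{y^TG_yy}{\Delta}=-\frac{t\Delta'(t)}{\Delta}\to-\infty. \tag{11}$$

The gradient of $f$ is a $C^1$ diffeomorphism near $0$. Let $X(\kappa)$ be the local solution of $\nabla f(X)=-\kappa s$, and put $\Gamma(\kappa)=(f-\ell_y)(X(\kappa))$. Then $\Gamma(0)=-\Delta$, and
$$\Gamma'(\kappa)=(1+\kappa)s^T\nabla^2f(X(\kappa))^{-1}s\ge c_0>0$$
on an interval $[0,\kappa_0]$, uniformly along a tail of the sequence.

So $\Gamma$ has a zero $\kappa\in(0,\Delta/c_0]$. The point $\bar x=X(\kappa)=O(\Delta)$ satisfies (4), with $q\to\varphi(t_1)$. Finally, $v^TG_yv=y^TG_yy+O(\Delta)$. Together with (11) and $\kappa\le\Delta/c_0$, this gives the last limit. □

**Theorem 4.5.** *Assume (5). Let $f\in C^2$ have a nondegenerate local minimizer at which it is not star-convex. Then there are $c>0$, an invertible matrix $P$ and constant weights such that $\tilde f(\xi)=cf(P\xi)$ has a spurious attractor. So does every function sufficiently $C^2$-close to $\tilde f$ on a certain compact set.*

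*Proof.* The method commutes with translations, so let the minimizer be $0$. Put $G_*=\nabla^2f(0)$ and take the traps of Lemma 4.4.

*Choice of the trap.* The function
$$\chi(Q)=1+\frac{2Q\psi'(Q)}{\psi(Q)}=1+\frac{2(1+\varrho)Q}{1+(1+\varrho)Q}-\frac{4Q}{1+Q}$$
satisfies $\chi(1)=\varrho/(2+\varrho)>0$ and tends to $-1$ as $Q\to\infty$. Thus for each $\chi_0\in(0,1)$ there is $Q>1$ with $\chi(Q)=-\chi_0$.

Let $M_0$ and $g_0$ be given by (7) with $Y'$ replaced by
$$Y_0'=I+\frac{\chi_0}{\kappa q}\,vv^TG_x .$$
Along the sequence of traps,
$$M_0\to M_\infty=G_*+\frac{\chi_0}{q_\infty}\nabla^2f(y_\infty)\,y_\infty y_\infty^TG_* .$$
Fix $\chi_0$ so small that the symmetric part of $M_\infty$ is positive definite and $y_\infty^TG_*M_\infty^{-1}\nabla f(y_\infty)>0$. This is possible because the last quantity equals $q_\infty$ at $\chi_0=0$.

For $r=M_0^{-1}s$ we have
$$g_0^Tr=-(1+\kappa)s^Tr+v^TG_yr+\frac{\chi_0}{q}\cdot\frac{v^TG_yv}{\kappa}\cdot v^TG_xr .$$
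The first two terms are bounded and the third tends to $-\infty$. We fix a trap for which $M_0$ has positive definite symmetric part and $g_0^TM_0^{-1}s<0$.

*Choice of the variables.* For $\beta>0$ put
$$K=\frac1{h\psi(Q)\kappa q},\qquad B=Kvv^T+\beta\Pi,\qquad c=\frac{Q}{K\kappa^2q^2},\qquad P=(B/c)^{1/2}.$$
The point $P^{-1}\bar x$ is a trap of $\tilde f$ with the same $\kappa$. The squared norm of the gradient of $\tilde f$ there is $c\kappa^2s^TBs=Q>1$.

In the variable $x=P\xi$, the map $Y$ of $\tilde f$ becomes
$$x\mapsto x-h\psi\big(c\nabla f(x)^TB\nabla f(x)\big)B\nabla f(x).$$
Since $Bs=Kqv$, it sends $\bar x$ to $y$. Its Jacobian at $\bar x$ is
$$Y'=I-h\psi(Q)\beta\Pi G_x-hK\psi(Q)\chi(Q)vv^TG_x=Y_0'+O(\beta).$$
Define $M$ and $g$ by (7) with this $Y'$. The corresponding quantities for $\tilde f$ are $cP^TMP$ and $cP^Tg$. The projector $\tilde\Pi$ for $\tilde f$ satisfies
$$cP\tilde\Pi P^T=B-\frac{Bss^TB}{s^TBs}=\beta\Pi .$$
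Consequently the matrix $J$ of $\tilde f$ is given by
$$PJP^{-1}=J_0+\frac{c_3}{\lambda_2}\,vg^T,\qquad J_0=I-h\beta\Pi M,$$
where $c_3>0$ does not depend on the weights.

Now put $r=M^{-1}s$ and fix $\beta$ small. Since $M\to M_0$ as $\beta\to0$, we have $g^Tr<0$ and $s^Tr=r^TMr>0$. For $p\in s^\perp$ we also have
$$\|J_0p\|^2=\|p\|^2-2h\beta\,p^TMp+O(\beta^2)\|p\|^2 .$$
So $J_0$ is a strict contraction of $s^\perp$. Moreover $J_0r=r$ and $s^TJ_0=s^T$. Thus $1$ is a simple dominant eigenvalue of $J_0$.

*Choice of the weights.* For large $\lambda_2$, first-order perturbation of this eigenvalue shows that $PJP^{-1}$ has the simple dominant eigenvalue
$$\theta=1+\frac{c_3}{\lambda_2}\cdot\frac{q\,g^Tr}{s^Tr}+O(\lambda_2^{-2})\in(0,1),$$
with an eigenvector $r_0$ close to $-r$. Hence $g^Tr_0>0$ and $\nabla f(\bar x)^Tr_0=-\kappa s^Tr_0>0$. Passing to $\tilde f$ and $P^{-1}r_0$ multiplies both numbers by $c$.

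The matrix $J$ does not depend on $\lambda_1$, so we may choose $\lambda_1$ with $\theta_1=\theta^{5/4}$. As $\lambda_2\to\infty$, we have $\theta\to1$ and $\lambda_1\to\infty$. Therefore (6) and (10) hold for large $\lambda_2$, and Lemma 4.3 applies. □

**Corollary 4.6.** *Assume (5). Let $f\in C^2$ be nonconvex, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then there is $b\in\mathbb R^n$ such that the conclusion of Theorem 4.5 holds for $f(x)-b^Tx$.*

*Proof.* Since $f$ is not convex, $\min(f-\ell_y)<0$ for some $y$. By Sard's theorem for $C^1$ maps from $\mathbb R^n$ to $\mathbb R^n$, there are regular values $b_i$ of $\nabla f$ converging to $\nabla f(y)$.

Let $x_i$ be a global minimizer of $f(x)-b_i^Tx$. It is nondegenerate because $b_i$ is a regular value. By superlinear growth the $x_i$ are bounded, and each of their accumulation points minimizes $f-\ell_y$. So $f(x_i)<\ell_y(x_i)$ for some $i$. By Lemma 2.2, $f(x)-b_i^Tx$ is not star-convex at $x_i$. □

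Consider a class of superlinear $C^2$ functions that is closed under positive scaling, linear changes of variables and addition of linear terms. By Corollary 4.6, Theorem 4.16 of [8] can hold on this class only if all its members are convex.

## 5 Examples

The traps constructed above lie near a minimizer. The first two examples show that traps can also be arbitrarily far from it.

**Example 5.1.** For $f(x)=\log(1+\|x\|^2)$, *every point other than the minimizer is a trap.*

Let $\varphi(r)=\log(1+r^2)$ and $r=\|\bar x\|>0$. The quotient $(\varphi(R)-\varphi(r))/(R+r)$ attains a positive maximum at some $R>r$, where it equals $\varphi'(R)$. Then $y=-R\bar x/r$ satisfies (4).

**Example 5.2.** The first test problem in [8] is the Rosenbrock function $f(x)=100(x_2-x_1^2)^2+(1-x_1)^2$. *Every point with $x_2<x_1^2$ and $x_1\ne1$ is a trap.*

For any two points $x,y$, let $b_0=200(x_2-x_1^2)$ and $b=200(y_2-y_1^2)$ be the second components of their gradients. The function $f-\ell_y$ is quadratic in $(x_1,x_2-x_1^2)$, which gives
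$$f(x)-\ell_y(x)=\frac{(b-b_0)^2}{400}+(1-b)(x_1-y_1)^2. \tag{12}$$
Given $x$ with $b_0<0$ and $x_1\ne1$, put
$$b=1+\frac{400(x_1-1)^2}{b_0^2},\qquad y_1=x_1-\frac{(x_1-1)(b_0-b)}{b_0(1-b)},\qquad y_2=y_1^2+\frac b{200}.$$
Substitution shows that $\nabla f(x)=-\kappa\nabla f(y)$ with $\kappa=-b_0/b>0$, and that (12) vanishes. Exchanging $x$ and $y$ in (12) gives $(1+\kappa)q=f(y)-\ell_x(y)>0$. So (4) holds.

For the standard starting point $x=(-1.2,1)$ we obtain
$$y=(-10.125,\ 102.521875),\quad \nabla f(y)=(3.0625,\ 1.25),\quad \kappa=70.4,\quad \ell_y(x)=f(x)=24.2 .$$
By Proposition 3.3, some admissible run never leaves this point.

So far the matrices or the weights were chosen after the function. The last example reverses this order.

**Example 5.3.** *Fix the scalar parameters and the constants in (2). There are a coercive $f\in C^\infty(\mathbb R)$ and a nonempty open set of starting points such that $f'(x^k)=-1$ at every iterate of every run satisfying (2).* In particular, no rule for updating $S$ and $\lambda$ within these bounds ensures convergence.

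Let $K=2(\lambda^S+t_{max})/\lambda^I$. Take a smooth $f$ with $f(x)=-x$ for $x\le0$ and $f(x)=Kx$ for $x\ge r$, where $r>0$ is fixed below. We show that the set $\{0<-x<z<z_0\}$ is invariant when $z_0$ is small.

With the single cut $\ell_1(x)=-x$, the vector $p=(1,-1)$ is orthogonal to $a_1$. Hence
$$m=e^TH^{-1}e\ge\frac{(e^Tp)^2}{p^THp}\ge\frac1{2\omega_2}.$$
By (3) and Lemma 2.4(a), $\bar u$ is bounded and $a_1^Td\le C\delta$, where $C$ depends only on the fixed constants. So $t\ge\tau:=\min\{t_{max},1/C\}$. For small $\delta$,
$$d_x=-e^Td-a_1^Td\ge\frac{\nu}{4\omega_2}.$$
Put $r=\mu\tau\nu/(8\omega_2)$ and take $z_0<\min\{r,Kr\}$. The first trial point then has $y\ge r$ and gives a null step. The new cut is $\ell_2(x)=Kx$, with $\alpha=-(K+1)x>0$.

Now $A$ is invertible, so $u$ is bounded, and both slacks are $O(z_0)$. By (1) and (3), $d=O(z_0)$ and $\bar u=(K,1)/(K+1)+O(z_0)$. For small $z_0$, the choice of $K$ gives $\bar u_2/\lambda_2\le\bar u_1/\lambda_1$ and $t_{max}\bar u_2/\lambda_2<1$. Hence
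$$(K+1)d_x=(\delta+\alpha)\frac{\bar u_2}{\lambda_2}-\delta\frac{\bar u_1}{\lambda_1}\le\alpha\frac{\bar u_2}{\lambda_2},$$
and so $x+\mu td_x<0$. The trial point lies strictly above $\ell_1$, which equals $f$ there. The step is therefore serious, and either kind of serious step keeps $x<0$ and decreases $z$.

## 6 Conclusions

Under Assumption 3.1, cutting planes without locality measures give a sound optimality test exactly for the star-convex functions. These are also exactly the functions on which all regular runs of the method of [8] have only stationary accumulation points. The obstruction consists of two cuts with positive multipliers and zero linearization errors. It is not removed by smoothness or by a quadratic stabilizing term, and in the smooth setting of Theorem 4.5 it attracts an open set of starting points.

Our statements about runs concern the algorithm as analyzed in [8], which discards its cuts after each serious step. We have not shown that all runs on a star-convex function are regular. A convergence theorem of this kind beyond star-convexity needs an additional safeguard, such as a restriction on the distance at which cuts are generated, or a guarantee that the generated cuts keep the minimizer, as required of valid cuts in [2].
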